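# COORDINATED REPLENISHMENT OF A FIXED NUMBER OF ITEMS: A FASTER DYNAMIC PROGRAM AND A CONDITIONAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider $n$ items with known, time-varying demands over $N$ periods, constant major and minor setup costs, and linear carrying costs. Silver's dynamic program for this problem has $N^n$ states. We ask whether $n$ is the right exponent for a family of fixed size. It is not: an optimal plan can be found in $O(N^{n-1/2})$ operations for $n\ge3$, and in $O(N^{5/3}\log N)$ for $n=2$. If no item, planned optimally on its own, needs more than $K$ replenishments, then $O(KN^{n-1}\log N)$ operations suffice for $n\ge3$. For integer data at most $N^{10}$, a time bound $N^{n-1-\varepsilon}K^{O(1)}$ is attainable for some $n\ge3$ and $\varepsilon>0$ if and only if the primal pathwidth hypothesis of Lampis is false. Under that hypothesis the exponent $n-1$ is therefore optimal when polynomial factors in $K$ are allowed. For bounds in $N$ alone, a gap of $1/2$ remains.

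## 1. INTRODUCTION

Items bought from one supplier, or made on one machine, can share a setup by being replenished in the same period. The family may be small while the horizon, measured in days or shifts, is long. It is then the dependence on the number of periods that decides whether exact planning is affordable.

The single-item problem of Wagner and Whitin [15] can be solved in linear time when costs are constant (see Aggarwal and Park [2]). Dynamic programs for several items were given by Zangwill [17], Kao [7] and Silver [14]. Silver counted $N^n$ states in his formulation, before pruning by planning horizons. Later work, reviewed by Robinson, Narayanan and Sahin [12], has concentrated on branch and bound and on heuristics, such as those of Federgruen and Tzur [6]. We know of no earlier exact method whose worst-case exponent is below $n$.

Arkin, Joneja and Roundy [4] proved the problem NP-hard, and Bienkowski et al. [5] discuss the hardness of approximating its deadline version. Those results let the number of items grow. Schulz and Telha [13] treat the hardness of two items, but for constant demand rates, where the periods are not listed in the input. None of this determines the exponent for fixed $n$.

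We prove two results. Here $K$ is the least number such that each item, paying both setup costs itself, has an optimal plan with at most $K$ replenishments.

**THEOREM 1:** For fixed $n\ge3$, an optimal plan can be found in
$$O\big(N^{n-1}\min\{\sqrt N,\ K\log N\}\big)$$
operations. For $n=2$, the bound is $O(\min\{N^{5/3}\log N,\ K^2N\log^2N\})$.

A *path decomposition* of a formula $\psi$ in conjunctive normal form is a sequence of sets of variables, called bags. Each clause lies in some bag, and each variable occurs in consecutive bags. The *width* is the largest bag size minus one. The *primal pathwidth hypothesis* (pw-SETH) of Lampis [8] states that, for every $\varepsilon>0$, satisfiability cannot be decided in time $(2-\varepsilon)^p|\psi|^{O(1)}$ when a decomposition of width $p$ is supplied.

**THEOREM 2:** Consider computing the minimum cost when all data are integers at most $N^{10}$. The following are equivalent.

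(a) For some $n\ge3$ and $\varepsilon>0$, this can be done in time $N^{n-1-\varepsilon}K^{O(1)}$.

(b) The primal pathwidth hypothesis is false.

(c) For some $\delta>0$ and every sufficiently large fixed $n$, it can be done in time $O(N^{(1-\delta)n})$.

The Exponential Time Hypothesis has recently been reported false (see [11]), and we do not use it. The pathwidth hypothesis is, to our knowledge, open. Theorem 2 itself is unconditional, and its form follows the equivalences that Lampis proved for other problems.

Section 2 gives the model, and Section 3 the properties on which the algorithm rests. Section 4 treats two items, with an illustration in Section 5. Section 6 completes the proof of Theorem 1. Theorem 2 is proved in Section 7, and Section 8 concludes.

## 2. THE MODEL AND UNDERLYING ASSUMPTIONS

We use the model of [14].

(1) A major setup cost $A\ge0$ is paid in each period in which anything is ordered. A minor cost $a_i\ge0$ is paid for each order of item $i$.

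(2) Item $i$ has demand $D_{i,m}\ge0$ in period $m=1,\dots,N$. There are no shortages or capacity limits, and unit prices are constant.

(3) Carrying a unit of item $i$ for one period costs $h_i\ge0$.

(4) Initial stocks are zero, and every item is ordered in period 1.

Each demand is best met from the latest available order. A *plan* therefore consists of one *schedule* $S_i\ni1$ of order periods for each item. Its cost is $A|\bigcup_iS_i|$ plus the items' *own costs*, meaning their minor setup and carrying costs.

Theorem 1 counts arithmetic operations and comparisons. Theorem 2 refers to a random-access machine with words of logarithmic length.

A matrix $c$ is *Monge* if
$$c(s,t)+c(s',t')\le c(s,t')+c(s',t)\qquad(s\le s',\ t\le t').$$
We use two published results, for matrices whose entries are available in constant time.

(i) The column minima of a $p\times q$ Monge matrix can be found in $O(p+q)$ operations [1].

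(ii) Let $c$ be Monge, and let $B(s)$ be computable in constant time once $E(s)$ is known. Then $E(t)=\min_{s<t}\{B(s)+c(s,t)\}$ can be found for $M$ consecutive values of $t$ in $O(M)$ operations [9].

An infinite starting value is represented by a sufficiently large constant.

## 3. PROPERTIES OF THE OPTIMAL SOLUTION

For $1\le s<t\le N+1$, let
$$c_i(s,t)=A+a_i+h_i\sum_{m=s}^{t-1}(m-s)D_{i,m}.$$
Regard this as the length of an arc from $s$ to $t$. Let $d_i(s,t)$ be the shortest-path distance, with $d_i(s,s)=0$. It is the cost of supplying item $i$ alone during periods $s,\dots,t-1$.

We shall record only each item's last *shared* order. A *state* is a vector $y\in\{1,\dots,N\}^n$ whose maximum is attained at least twice. The items attaining the maximum form its *top set*. A *transition* chooses a period $t>\max y$ and a set $I$ of at least two items, and replaces $y_i$ by $t$ for $i\in I$. Its cost is
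$$\sum_{i\in I}d_i(y_i,t)-(|I|-1)A.\tag{1}$$
Put $F(1,\dots,1)=-(n-1)A$. For any other state $y$, let $F(y)$ be this initial value plus the least cost of transitions leading to $y$.

**PROPERTY 1:** The minimum cost of a plan is $\min_y\{F(y)+\sum_id_i(y_i,N+1)\}$.

**PROOF:** Let $I_t$ be the set of items that a plan orders in period $t$. Its cost is the total length of the $n$ paths $S_i\cup\{N+1\}$, less $A\sum_t(|I_t|-1)^+$. The periods with $|I_t|\ge2$ thus give a sequence of transitions whose value is at most the cost of the plan.

Conversely, given a sequence of transitions, join each item's designated periods by shortest paths. The resulting plan has all the designated shared orders, and any others only lower its cost. ∎

There are only $O(N^{n-1})$ states. The difficulty lies in the transitions, because $d_i$ need not be Monge (see Section 5). We show next that it can be assembled from Monge pieces.

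Fix an item and drop its index. Put $\Lambda=c(1,N+1)$, and for $t\le s$ define
$$c(s,t)=A+a+h\sum_{m=t}^{s-1}(s-m)D_m+\Lambda(s+1-t).$$
Apart from terms depending on only one argument, the whole matrix is now
$$-hs\sum_{m<t}D_m+\Lambda(s+1-t)^+,$$
so it is Monge. Prefix sums give each entry in constant time.

A *walk* may use the added arcs, while a *path* may not. All arcs are nonnegative and each added arc costs at least $\Lambda$. Hence, for $s<t$, no walk from $s$ to $t$ is shorter than $d(s,t)$.

Given two walks with equally many arcs, we may replace them by their coordinatewise minimum and maximum without increasing their total length. We call this *uncrossing*. It is a standard device for Monge paths; see [3].

Let $r(s,t)$ be the least number of arcs in a shortest path, and call a shortest path with that many arcs *minimal*. Subpaths of minimal paths are minimal. The *level* of $t$ is $\ell(t)=r(1,t)$.

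**PROPERTY 2:** The function $\ell$ is nondecreasing and at most $K$. Every minimal path $u_0,\dots,u_r$ satisfies
$$|\ell(u_j)-\ell(u_0)-j|\le1,\qquad \ell(u_{j+1})\le\ell(u_j)+2.\tag{2}$$

**PROOF:** Suppose that $s<t'<t$ and $r(s,t')>r=r(s,t)$. Uncross a minimal path from $s$ to $t$ with the last $r$ arcs of a minimal path from $s$ to $t'$. The minimum is an $r$-arc path from $s$ to $t'$. The maximum, preceded by the unused arcs, is a path from $s$ to $t$. Both must be shortest, which contradicts the definition of $r(s,t')$. Thus $r(s,t)$ is nondecreasing in $t$. By the symmetric argument it is nonincreasing in $s$. The first assertion follows.

Now let $s\le u\le t$ with $s<t$. Take a minimal path $v_0,\dots,v_r$ from $s$ to $t$, and an index $j$ with $v_j\le u\le v_{j+1}$. Monotonicity gives $j\le r(s,u)\le j+1$ and $r-j-1\le r(u,t)\le r-j$. Therefore
$$|r(s,t)-r(s,u)-r(u,t)|\le1.$$
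Applying this to $(1,u_0,u_j)$ and to $(1,u_j,u_{j+1})$ gives (2). ∎

A minimal path from 1 to $N+1$ visits every level, so no level is skipped. Put
$$V_j(p)=\{t:|\ell(t)-p-j|\le1\}.$$
For $s$ at level $p$, $r\ge1$ and $t\in V_r(p)$, let $d^r(s,t)$ be the least length of a walk $s=u_0,u_1,\dots,u_r=t$ with $u_j\in V_j(p)$ for all $j$.

**PROPERTY 3:** For $s<t$, the distance $d(s,t)$ is the least of the at most three defined values $d^r(s,t)$. For fixed $p$ and $r$, the matrix $d^r$ with rows at level $p$ is Monge. All these values can be tabulated in $O(N^2)$ operations.

**PROOF:** The first assertion follows from (2), and the second from uncrossing. For each source $s$, compute the values layer by layer using (i). Every node belongs to at most three layers, so one source takes $O(N)$ operations. ∎

Finally, let $G$ be any function on an interval of $M$ nodes. Taking $B(s)=\min\{G(s),E(s)\}$ in (ii) gives
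$$E(t)=\min_{s<t}\{G(s)+d(s,t)\}$$
in $O(M)$ operations. We call this a *sweep*; it can also be run backward. One sweep from node 1, with an infinitesimal added to every arc, finds all the levels.

## 4. DYNAMIC PROGRAMMING FOR TWO ITEMS

Given a function $G$ on an interval of nodes, the *pair problem* is to compute
$$F(t)=\min\Big\{G(t),\ \min_{s<t}\big[F(s)+d_1(s,t)+d_2(s,t)\big]-A\Big\}.\tag{3}$$
For $n=2$, take $G(1)=-A$ and $G=\infty$ elsewhere. By Property 1 the minimum cost is $F(N+1)+A$.

**PROPERTY 4:** Given the tables of Property 3, the pair problem takes $O(N\min\{\sqrt N,K\log N\})$ operations. Without them, it takes $O(\min\{N^{5/3}\log N,K^2N\log^2N\})$.

**PROOF:** Split the current interval $Y$, of $M$ nodes, into halves $Y^-$ and $Y^+$. Solve the problem recursively on $Y^-$, and then compute
$$E(t)=\min_{s\in Y^-}\{F(s)+d_1(s,t)+d_2(s,t)\},\qquad t\in Y^+.\tag{4}$$
Replace $G$ by $\min\{G,E-A\}$ on $Y^+$, and recurse there. It remains to evaluate (4).

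Let $m$ be the last node of $Y^-$, and let $b\ge1$ be an integer. A node is *near* if its level differs from that of $m$ by at most $2b$ for both items. We treat two kinds of pairs $(s,t)$. Every candidate computed below is at least one of the terms in (4), so the two computations may overlap harmlessly.

**CASE 1: $s$ or $t$ is not near.** For item $i$, divide the $2b$ levels just above that of $m$ into $b$ consecutive pairs. Choose the pair containing the fewest nodes of $Y$, counting nonexistent levels as empty. Do the same below $m$. Let $Z_i$ consist of the nodes of $Y$ in the two chosen pairs, so that $|Z_i|\le2M/b$.

By (2), a minimal path cannot jump over two consecutive levels. Thus, for at least one item $i$, a minimal path from $s$ to $t$ meets $Z_i$.

For each $z\in Z_1$, find $d_1(\cdot,z)$ and $d_1(z,\cdot)$ by sweeps. Sweep item 2 from the starting values $F(s)+d_1(s,z)$, where $s\in Y^-$ and $s\le z$. Then add $d_1(z,t)$ at each $t\in Y^+$ with $t\ge z$. Repeat with the items interchanged. This accounts exactly for every pair in Case 1, in $O(M+M^2/b)$ operations.

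**CASE 2: both nodes are near.** In each half, the near nodes form $O(b)$ intervals on which both levels are constant. Take such intervals $C\subseteq Y^-$ and $C'\subseteq Y^+$. By Property 3, it suffices to find the column minima of at most nine Monge matrices
$$F(s)+d_1^{r_1}(s,t)+d_2^{r_2}(s,t),\qquad s\in C,\ t\in C'.\tag{5}$$
With the tables, each takes $O(|C|+|C'|)$ operations. The total is $O(bM)$.

Without the tables, we divide along noncrossing paths, as Maes [10] does for cyclic strings. Restrict all layers $V_j$ to $Y$, which retains every minimal path between nodes of $Y$. A *configuration* consists of a source $s\in C$ and two layered walks, with $r_1$ and $r_2$ arcs, to a common end $t\in C'$. Its cost is $F(s)$ plus the two lengths. There are $O(b)$ layers, of total size $O(M)$.

Find an optimal configuration for the median $t^*$ of $C'$ by applying (i) backward through the layers. Uncrossing two configurations does not increase their total cost, since it merely redistributes their sources. Hence each $t<t^*$ has an optimal configuration coordinatewise below the one found, and each $t>t^*$ has one above it.

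Split $C$ and every layer at this configuration, and recurse. The two parts share one node per layer, so the work is $O(M\log M+b|C'|)$. Summing over $C$ and $C'$ gives $O(b^2M\log M)$.

We now choose $b$. With the tables, $b=\lceil\sqrt M\rceil$ evaluates (4) in $O(M^{3/2})$ operations. Without them, $b=\lceil M^{1/3}\rceil$ gives $O(M^{5/3}\log M)$. Alternatively, $b=K$ makes every node near, so Case 1 can be omitted. The costs are then $O(KM)$ and $O(K^2M\log M)$. Summing over the recursion on $Y$ proves the property. ∎

This proves Theorem 1 for $n=2$.

## 5. NUMERICAL ILLUSTRATION

Silver's example [14] has $A=40$, $(a_1,a_2)=(10,20)$ and $(h_1,h_2)=(3,1)$. Table 1 shows the demands and the results of (3).

**TABLE 1**

| Period $t$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $D_{1,t}$ | 10 | 70 | 80 | 5 | 5 | 70 |
| $D_{2,t}$ | 10 | 10 | 20 | 40 | 10 | 10 |
| $F(t)$ | −40 | 30 | 90 | 160 | 215 | 255 |
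| $F(t)+d_1(t,7)+d_2(t,7)$ | 405 | 395 | 385 | **365** | 385 | **365** |

Six states give the minimum cost of 365. The two minima correspond to the two optimal plans in [14], whose last shared orders are in periods 4 and 6.

The example also shows why levels are needed. We have $d_2(2,5)+d_2(3,6)=260$, whereas $d_2(2,6)+d_2(3,5)=250$. Thus $d_2$ is not Monge.

## 6. THE GENERAL CASE OF $n$ ITEMS

Let $n\ge3$. Build the tables of Property 3, and run stages $s=1,\dots,N$. We maintain that $F$ is final at all states with maximum $s$ when stage $s$ begins. Write $I'$ for the top set of the source of a transition, and $I$ for the set of items moved. Stage $s$ has three steps.

**STEP 1: transitions from maximum $s$ with $I\not\subseteq I'$.** For fixed $I$ and $I'$, the source values form an array indexed by the coordinates $y_j<s$, $j\notin I'$. It has at most $n-2$ dimensions. For each $i\in I\setminus I'$ in turn, sweep item $i$ along every line in coordinate $i$. This minimizes over $y_i$ and replaces it by a new coordinate $t_i>s$.

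Read off the entries whose new coordinates have a common value $t$, and add
$$\sum_{i\in I\cap I'}d_i(s,t)-(|I|-1)A.$$
By (1), this gives the best transition of this type into each target state. The work is $O(N^{n-2})$.

**STEP 2: transitions from maximum $s$ with $I\subseteq I'$ and $|I'|\ge3$.** There are $O(N^{n-3})$ sources and at most $N$ choices of $t$. Trying them all takes $O(N^{n-2})$ operations.

**STEP 3: repeated sharing by the same pair.** The remaining transitions have $I=I'$ and $|I|=2$. Fix a pair $I$, and fix the other coordinates so that their maximum is $s$. Let $z(t)$, $t>s$, be the state in which the pair has value $t$.

A predecessor of $z(t)$ with top set $I$ is some $z(t')$ with $s<t'<t$. Any other predecessor has an item outside $I$ in its top set, and so has maximum exactly $s$. Steps 1 and 2 have already supplied the best value $G(t)$ from these other predecessors. One pair problem therefore gives the final values of all the $z(t)$.

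A state whose top set is a pair is thus completed at a stage before its maximum. For a state with a larger top set, every incoming transition is handled by Step 1 or 2 of an earlier stage. This maintains the invariant.

Over all stages, Steps 1 and 2 take $O(N^{n-1})$ operations, and Step 3 solves $O(N^{n-2})$ pair problems. Property 4 gives the required bound, and the plan is recovered by retaining the minimizers. This proves Theorem 1. ∎

## 7. THE LIMIT TO FURTHER IMPROVEMENT

We shall make each of $n-1$ items store a number in the timing of its orders. The remaining item will inspect and update these numbers through shared setups. Since costs are constant, only the demands can be used to arrange this. In this section periods are numbered from 0, and
$$h_i=1,\qquad A=N^2,\qquad a_i=a=N^9.$$

Consider a *block* of periods $0,\dots,H$, where $H<N$. Choose an integer *spacing* $\mu\ge2$, an integer $q\ge1$, and a nonempty set $X$ of integers in $[1,\mu/2]$. For $x\in X$, put
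$$\tau_x=\Big\lfloor x+\frac{x^2}{2(\mu-x)}+\frac12\Big\rfloor,$$
and assume $q\mu+\tau_x\le H$. The *track* of $x$ is the schedule
$$0;\qquad x,\ x+\mu,\ \dots,\ x+(q-1)\mu;\qquad q\mu+\tau_x.$$
We call its three parts the *opening*, *regular* and *closing* orders. For fixed $\mu$, the number $\tau_x$ is strictly increasing in $x$.

**PROPERTY 5:** In $O(H\log N)$ operations one can find positive integer demands at most $N^{10}$, with $D_0=N^{10}$, for which the following holds. For some number $\gamma$, every track has own cost in $[\gamma,\gamma+H]$, and every other schedule containing 0 has own cost at least $\gamma+N^4$.

**PROOF:** Put $T=q\mu$ and define
$$f(t)=T^2-\big((T-t)^+\big)^2,\qquad \rho(t)=\min_{0\le s<t}\frac{f(t)-f(s)+\mu^2}{t-s}.$$
We first identify the minimizers, writing $\Delta=t-s$. If $t\le T$, the ratio is $2(T-t)+\Delta+\mu^2/\Delta$. Its unique minimizer is $s=\max\{t-\mu,0\}$.

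If $t=T+\tau$ with $\tau\ge1$, every $s>T$ is worse than $s=T$. For $s\le T$ the ratio is
$$\Delta+\frac{\mu^2+\tau^2}{\Delta}-2\tau.$$
A feasible integer $\Delta$ is its unique minimizer if $|\mu^2+\tau^2-\Delta^2|<\Delta$. Let $\sigma=\mu-x$. Then $\tau_x$ is a nearest integer to $(\mu^2-\sigma^2)/(2\sigma)$. For $\tau=\tau_x$ and $\Delta=\tau_x+\sigma$, it follows that
$$|\mu^2+\tau^2-\Delta^2|=|\mu^2-\sigma^2-2\sigma\tau_x|\le\sigma<\Delta.$$
Thus, at every nonzero period of a track, the unique minimizer is the preceding period of that track. By convexity in $\Delta$, every $\rho(t)$ can be computed by bisection.

Next, $\rho$ is strictly decreasing. If $s$ attains $\rho(t)$, concavity of $f$ gives
$$f(t+1)-f(t)\le\frac{f(t)-f(s)}{t-s}<\rho(t),$$
so the same $s$ gives a smaller ratio at $t+1$. The denominators are below $N$, whence $\rho(t)-\rho(t+1)\ge N^{-2}$. Also $\rho(H)\ge\mu^2/N$ and $\rho(1)\le2T+\mu^2$.

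Let $\chi(t)$ be 0 if $t$ lies on a track and 1 otherwise. For $1\le t\le H$, set
$$R(t)=\lfloor a\rho(t)/\mu^2\rfloor-N^4\chi(t),\qquad D_t=R(t)-R(t+1),$$
with $R(H+1)=0$. Since $a/\mu^2\ge N^7$, the preceding bounds give $0<D_t\le R(1)\le N^{10}$.

A schedule $0=u_0<\dots<u_r$ has own cost
$$a(r+1)+\sum_t tD_t-\sum_{j=1}^r(u_j-u_{j-1})R(u_j).$$
Put $e(s,t)=f(t)-f(s)+\mu^2-(t-s)\rho(t)$. This is either zero or at least $1/N$. Telescoping the values of $f$ turns the own cost into
$$\gamma+\frac a{\mu^2}\Big[T^2-f(u_r)+\sum_je(u_{j-1},u_j)\Big]+N^4\sum_j(u_j-u_{j-1})\chi(u_j)+\eta.$$
Here $\gamma$ does not depend on the schedule, and the rounding error $\eta$ lies in $[0,H]$.

Each of the two middle terms is either zero or at least $N^4$. Both vanish exactly when $u_r\ge T$, every order lies on some track, and each $u_{j-1}$ is the minimizer for $u_j$. The last order is then a closing order, and uniqueness of the minimizers forces the whole of its track. Conversely, both terms vanish on every track. ∎

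A *program* acts on $k$ registers, each holding an integer in $\{0,\dots,L-1\}$, where $L\ge2$ is a power of two. The initial contents are chosen freely. There follow $J\ge1$ instructions of two kinds.

- GUESS$(i,j)$ overwrites bit $j$ of register $i$ with a freely chosen bit.
- TEST$(P_1,\dots,P_k)$, where the sets $P_i$ are not all empty, is passed if some register $i$ holds a value in $P_i$.

The program is *satisfiable* if some run passes every test.

**PROPERTY 6:** From a program one can construct, in $O(kN\log N)$ operations, a number $B$ and an instance with
$$n=k+1,\qquad N\le700kJ^2L,\qquad K\le9J$$
and integer data at most $N^{10}$. The minimum cost is at most $B$ if and only if the program is satisfiable.

**PROOF:** Put $\lambda=100kJL$ and $N=(6J+1)\lambda$. Divide the horizon into *frames* $0,\dots,6J$ of length $\lambda$. Instruction $g=0,\dots,J-1$ occupies frames $6g,\dots,6g+5$. Each item's horizon will be cut into blocks, with demands given by Property 5.

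*The register items.* Item $i\le k$ opens a block in frame 0. It opens another in frame $6g+3$ whenever instruction $g$ is a GUESS on register $i$. In each block the value $v$ has the code
$$\phi_i(v)=2\lambda/5+i+k(o+v).$$
The shift $o$ is zero in the first block and increases by $3\cdot2^j$ at each GUESS$(i,j)$. A block of $q+1$ frames has spacing $\lambda$ and $q$ regular orders, and $X$ is the set of all $L$ codes. Since $o\le3JL/2$, all codes lie in $(0.4\lambda,0.425\lambda]$.

*The extra item.* Item $k+1$ opens a block in frame $6g$ for each instruction $g$. Its last block runs to the horizon. We use the codes in force in frame $6g$.

For a TEST, take
$$\mu=\lambda,\qquad q=1,\qquad X=\{\phi_i(v):1\le i\le k,\ v\in P_i\}.$$
For GUESS$(i,j)$, take
$$\mu=\lambda+k2^j,\qquad q=5,\qquad X=\{\phi_i(u):\text{bit }j\text{ of }u\text{ is }0\}.$$

*Shared orders.* Call a plan *admissible* if it follows a track in every block. All admissible plans have the same total number $Q$ of item orders.

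We have $\lambda\le\mu\le1.005\lambda$, and consequently $0.5\lambda<\tau_x<0.6\lambda$. Opening orders occur at the starts of frames. Regular orders lie strictly inside their first halves, and closing orders lie in their second halves. Orders of different kinds therefore never coincide.

Opening orders coincide only in period 0. The extra item closes in frames congruent to 1 or 5 modulo 6. A register item closes either alone in a frame $6g+2$, or in the last frame, where distinct codes give distinct closing periods. Regular orders of different register items have different residues modulo $k$. Hence, after period 0, sharing is possible only between a regular order of the extra item and one of a register item.

During a TEST there is at most one shared order. It can be obtained exactly when the current register values pass the test.

During GUESS$(i,j)$, suppose that the extra item follows the track of $\phi_i(u)$. By residues, it can share only with item $i$. Its positions in frames $6g$ and $6g+1$ are the old codes of $u$ and $u+2^j$. In frame $6g+2$, item $i$ has no regular order. Its positions in frames $6g+3$ and $6g+4$ are the new codes of $u$ and $u+2^j$. There are thus at most two shared orders. Two can be obtained exactly when the old and new values agree outside bit $j$.

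It follows that an admissible plan orders in at least
$$U=Q-k-\#\mathrm{TEST}-2\,\#\mathrm{GUESS}$$
distinct periods, and that $U$ is attainable exactly when the program is satisfiable. Note that $U\le N$.

*Costs.* Every optimal plan contains all opening orders. Inserting a missing one saves at least $N^{10}$ in carrying cost, and costs at most $a+A$. For plans containing them, own costs are sums over blocks.

Let $B_0$ be the total own cost of any one admissible plan, and put
$$B=B_0+nN+AU.$$
By Property 5, every admissible plan has total own cost within $nN$ of $B_0$. Since $A>2nN$, it costs at most $B$ exactly when it orders in $U$ periods. An inadmissible plan containing all opening orders costs at least $B_0-nN+N^4>B$. This proves the equivalence.

When an item is planned alone, its major setups cost at most $N^3$. The same estimates then force it to follow tracks, so $K\le7J+2\le9J$. ∎

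**PROOF OF THEOREM 2:** Suppose that (a) holds. Put $k=n-1\ge2$, and assume without loss that $\varepsilon\le1/2$. Let $\psi$ have a path decomposition of width $p$ and no empty clause.

Scan the bags in order. Give each entering variable one of $p+1$ bit positions not used by another variable of its bag. Distribute these positions among $k$ registers, so that $L=2^{\lceil(p+1)/k\rceil}$. This grouping of variables is the split-and-list device used by Williams [16].

When a variable enters, issue a GUESS for its position. For each clause, issue a TEST at a bag containing it. Here $P_i$ consists of the values of register $i$ that make one of the clause's literals stored there true. The program is satisfiable exactly when $\psi$ is, and $J=O(|\psi|)$.

Property 6 gives $N=O(2^{p/k}|\psi|^2)$ and $K=O(|\psi|)$. Construction and solution together take time
$$2^{(1-\varepsilon/k)p}|\psi|^{O(1)},$$
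which proves (b).

Now suppose that (b) holds, with running time $2^{(1-\delta_0)p}|\psi|^{O(1)}$ and $0<\delta_0<1$. Fix $n$ and a cost bound $B$. A plan can be guessed and evaluated by scanning the periods and, within each period, the items. We store each item's latest order period, the accumulated cost, and a bit recording whether the current major setup has been paid. For large $N$, all costs fit in $w=\lceil23\log_2N\rceil$ bits.

Performing multiplication by shifts and additions, the scan takes $O(nNw)$ steps. Each step is a Boolean circuit of $O(w)$ gates acting on a bounded number of stored or scratch words. Introduce a variable for each guessed bit and each gate. Add clauses enforcing the gates and requiring that the final cost be at most $B$.

For each step, form a bag from its gate variables and the variables currently stored. This is a path decomposition of width at most
$$n(\log_2N+1)+O(w),$$
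where the implied constant is independent of $n$. The formula has size $N^{1+o(1)}$. Bisection on $B$ therefore finds the minimum cost in time $O(N^{(1-\delta_0)n+C})$, with $C$ independent of $n$. This gives (c) with $\delta=\delta_0/2$.

Finally, (c) implies (a) on taking $n$ large enough that $\delta n>1$. ∎

Property 6 has two further consequences. The *$k$-orthogonal vectors problem* gives $k$ lists of $L$ vectors in $\{0,1\}^J$. It asks for one vector from each list such that, in every coordinate, some chosen vector is zero. After padding the lists by repetition, this is a program with one TEST per coordinate. Thus, for $k\ge2$ and $0<\varepsilon<1$, an $O(N^{k-\varepsilon})$ algorithm for $k+1$ items would solve it in time $L^{k-\varepsilon}J^{O(1)}$.

Taking the vectors to be the complements of the closed neighborhoods of a graph expresses the existence of a dominating set of size at most $k$. Coordinated replenishment is therefore W[2]-hard when parameterized by the number of items.

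## 8. CONCLUSIONS

Recording only shared orders removes one dimension from the state space, and the level structure of single-item plans turns this into a faster algorithm. For every fixed $n\ge2$, the problem can be solved with an exponent strictly below $n$. Unless the primal pathwidth hypothesis fails, the exponent cannot fall below $n-1$ for $n\ge3$, even when all items have identical cost parameters.

When $K=N^{o(1)}$, the algorithm attains the exponent $n-1$. For unrestricted $K$ we have not closed the gap between $n-1$ and $n-1/2$. The excess comes entirely from the pair problem (3), so solving that problem in nearly linear time, given the tables, would close the gap for every $n\ge3$. Our hard instances also have minor setup costs much larger than the major one. Whether the same lower bound holds when $A\ge a_i$ for all $i$ is left open.
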